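# Global Solutions of Submodular Energies in Time Almost Linear in the Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional lifting makes a nonconvex scalar problem convex by adding a dimension for the labels. We determine the computational price of this dimension. We show that every submodular function $f:\{0,\dots,K\}^n\to\mathbb Z\cap[-U,U]$, accessible only through its values, can be minimized exactly in deterministic time $K^{1+o(1)}\operatorname{poly}(n,\log U)$. The earlier bounds known to us are at least quadratic in $K$ or superpolynomial in $n$. The main tool is a truncated calibration whose Lipschitz constant, in suitable coordinates, does not depend on $K$. For a sum of $m$ such functions of at most $r$ variables each, the time is $(mK)^{1+o(1)}\operatorname{poly}(r,\log U)$. As a consequence, Lipschitz submodular functions on $[0,1]^n$ can be minimized to accuracy $\varepsilon$ at the optimal one-dimensional rate $1/\varepsilon$, up to a factor $\varepsilon^{-o(1)}\operatorname{poly}(n)$. For scalar variational models on a cube of fixed dimension $d$, with quadratic regularization and a Lipschitz nonconvex data term, we prove that the deterministic complexity of global minimization is $\varepsilon^{-(d+1)}$ up to logarithmic factors.

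## 1. Introduction

Few nonconvex energies in computer vision can be minimized globally. An important exception is formed by models with a scalar unknown and a convex regularizer, in which the data term may be essentially arbitrary. Ishikawa [15] solved such models in the discrete setting, and Pock, Cremers, Bischof, and Chambolle [21] solved them in the continuous setting. Both works replace the unknown by the characteristic function of its subgraph. The structure behind this lifting is *submodularity*,

$$f(x\wedge y)+f(x\vee y)\le f(x)+f(y),\tag{1.1}$$

where $\wedge$ and $\vee$ denote the pointwise minimum and maximum. Bach [7] developed the corresponding convex formulation for general submodular functions.

Lifting multiplies the number of unknowns by the number $K$ of labels. A factor $K$ in the running time is unavoidable, since an arbitrary data term has to be inspected at every label. General exact methods pay considerably more. We ask whether a factor $K$ essentially suffices for every energy satisfying (1.1).

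**1.1. Discrete setting.** Let $I=\{0,\dots,K\}$. We consider the problem

$$\min_{u\in I^{\mathcal V}}\Big\{E(u)=\sum_{e=1}^m f_e(u|_{\mathcal V_e})\Big\},\tag{1.2}$$

where the sets $\mathcal V_e$ cover $\mathcal V$ and have at most $r$ elements. Each $f_e$ is submodular, takes integer values in $[-U,U]$, and is given by an evaluation routine. Throughout, $K,U\ge2$.

Pairwise models correspond to $r=2$. There a minimum cut solves (1.2), in general on a graph with about $mK^2$ arcs. Our main concern is the opposite case, a single function of $n$ variables with no further structure. It arises, for example, when auxiliary variables of a submodular energy are eliminated by minimization [24].

**1.2. Spatially continuous setting.** The models studied in [21] include

$$\min_u\Big\{F(u)=\int_\Omega \Psi(\nabla u)+g(x,u)\,dx\Big\},\tag{1.3}$$

with $\Omega\subset\mathbb R^d$, $\Psi$ convex, and $g$ nonconvex in $u$. A Lipschitz data term on a bounded set is determined to accuracy $\varepsilon$ by about $\varepsilon^{-(d+1)}$ samples. The continuous form of our question is whether solving (1.3) globally is harder than reading these samples.

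**1.3. Contributions.** All our algorithms are deterministic. Time counts evaluations and arithmetic operations on numbers of polylogarithmic length.

- Our main result, Theorem 4.4, computes a description of all minimizers of a submodular function $f:I^n\to\mathbb Z\cap[-U,U]$ in time $K^{1+o(1)}\operatorname{poly}(n,\log U)$. It also applies to functions defined on an explicitly given sublattice.
- Theorem 5.2 solves (1.2) exactly in time $(mK)^{1+o(1)}\operatorname{poly}(r,\log U)$. The order $r$ need not be bounded, and the terms need not be representable by graphs. The exponent of $mK$ is optimal.
- For bounded submodular functions on $[0,1]^n$, Corollary 6.1 gives the optimal exponent of $1/\varepsilon$, with polynomial dependence on $n$. It is $1$ for Lipschitz functions and $1/2$ for functions with Lipschitz gradient.
- For (1.3) on a cube of fixed dimension, with $\Psi(p)=|p|^2/2$, Lipschitz $g$, and $0\le u\le1$, Theorem 6.2 gives upper and lower bounds of order $\varepsilon^{-(d+1)}$ that match up to logarithms.

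These results are asymptotic. The polynomials have high degree, and we make no claim of practical speed.

Section 2 discusses earlier work. Section 3 sets up the convex representation on a lattice, and section 4 proves the main result. Sums are treated in section 5 and continuous problems in section 6.

## 2. Related work

A submodular function on $I^n$ can be viewed as a set function on a ring family with $nK$ elements. The cutting plane method of Lee, Sidford, and Wong [18] then needs about $(nK)^2$ evaluations and $(nK)^3$ operations. Recursive bisection based on the monotonicity of minimizers [24, 1] takes $K(\log K)^{O(n)}$ evaluations, which is nearly linear only for small $n$. Axelrod, Liu, and Sidford [5] minimize a $\Lambda$-Lipschitz submodular function on $[0,1]^n$ by a randomized method with about $n(\Lambda/\varepsilon)^6$ evaluations. Their dependence on $n$ is much better than ours.

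Pairwise terms have the graph constructions of [15, 22]. Their memory requirement was reduced in [2], and compact formulations exist for priors with few linear pieces [25]. Terms of order four need not be representable by graphs even with two labels [26]. For sums of set functions, Kolmogorov [17] uses submodular flows. Axiotis et al. [6] repeatedly approximate residual terms by cut functions, following [11]. The outer iteration of section 5 is adapted from [6]. Their approximation uses an arc for every pair of binary variables in a term, which here would again mean $K^2$ arcs.

Several other ingredients are classical: the description of sublattices by two-dimensional projections [23], the greedy construction of Edmonds and Lovász [12, 19], entropic regularization [4], its use with linearized submodular functions in the spirit of online minimization [14], and the accumulation of precedence constraints [16]. We use almost-linear flow algorithms [9, 8] as a black box. The new steps are the truncation in Lemma 4.1 and its combination with a simultaneous search over all labels in Theorem 4.4.

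## 3. Convex representation

A *lattice* is a nonempty set $L\subset I^n$ closed under $\wedge$ and $\vee$. We write $[\,\cdot\,]$ for the indicator of a statement. The *table* of a nonempty set $Y\subset I^n$ consists of the $n^2$ nondecreasing functions

$$\ell_{ij}(b)=\max\{y_i: y\in Y,\ y_j\le b\},\qquad b\in I,\tag{3.1}$$

where $\max\emptyset=-1$ and $i=j$ is allowed.

**Lemma 3.1.** *The lattice $\langle Y\rangle$ generated by $Y$ is $\{x\in I^n:x_i\le\ell_{ij}(x_j)\text{ for all }i,j\}$, and it has the same table as $Y$. Suppose that the points $y^{ij}\in Y$ satisfy $y^{ij}_i\ge x_i$ and $y^{ij}_j\le x_j$. Then every nonnegative submodular function $h$ on $\langle Y\rangle$ satisfies*

$$h(x)\le\sum_{i,j}h(y^{ij}).\tag{3.2}$$

*Proof.* Since the $\ell_{ij}$ are monotone, the stated inequalities define a lattice that contains $Y$ and has the same table. Each of its points $x$ admits points $y^{ij}$ as in the statement. The meet $\bigwedge_j y^{ij}$ has $j$th coordinate at most $x_j$ for every $j$. Its $i$th coordinate is also at least $x_i$. Hence

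$$x=\bigvee_i\bigwedge_j y^{ij}\in\langle Y\rangle.$$

By (1.1), a nonnegative submodular function is subadditive under both operations. This gives (3.2). ∎

We represent lattices by their tables. Let $z^{j,b}$ be the largest point of $L$ with $x_j\le b$, and let $w^{i,a}$ be the smallest point with $x_i\ge a$, when these exist. Both can be read from the table:

$$z^{j,b}_i=\ell_{ij}(b),\qquad w^{i,a}_j\le b\iff a\le\ell_{ij}(b).\tag{3.3}$$

For $p\le q$ in $L$, the *interval* $L[p,q]=\{x\in L:p\le x\le q\}$ is a lattice. Its table is $\min\{\ell_{ij}(b),q_i\}$ for $p_j\le b\le q_j$. We define its *size* as $S=\sum_i(q_i-p_i+1)$, so that its table is obtained in $O(nS)$ operations.

**3.1. Convex relaxation.** After a translation, a lattice has least element $0$ and greatest element $(K_1,\dots,K_n)$. We then call it *normalized*. The subgraph of $x\in L$ is the array $(\mathbf 1_x)_{i,a}=[x_i\ge a]$, where $0\le a\le K_i+1$. For a real array $v$ with the same indices, put

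$$\mu_{i,a}(v)=v_{i,a}-v_{i,a+1}\quad(0\le a\le K_i),\qquad s_{ij,a}(v)=v_{j,w^{i,a}_j}-v_{i,a}\quad(1\le a\le K_i).$$

The relaxed set is

$$\mathcal C=\{v: v_{i,0}=1,\ v_{i,K_i+1}=0,\ \mu_{i,a}(v)\ge0,\ s_{ij,a}(v)\ge0\text{ for all }i,j,a\}.$$

For a function $\phi$ of $v$ we abbreviate $\phi(\mathbf 1_x)$ to $\phi(x)$. By (3.3), every $x\in L$ satisfies

$$\mu_{i,a}(x)=[x_i=a],\qquad s_{ij,a}(x)=[x_i<a\le\ell_{ij}(x_j)],\tag{3.4}$$

so $\mathbf 1_x\in\mathcal C$. The next lemma is the greedy construction [12, 19, 7] in our notation. It plays the role of the thresholding theorem of [21].

**Lemma 3.2.** *Let $f$ be submodular on a normalized lattice $L$ of size $S$. Let $v\in\mathcal C$, and put $x^\tau_i=\max\{a:v_{i,a}>\tau\}$ for $0\le\tau<1$. Then $x^\tau\in L$ and $v=\int_0^1\mathbf 1_{x^\tau}\,d\tau$. By evaluating $f$ on a chain of at most $S$ points that contains all $x^\tau$, we obtain an affine function $\phi$ with $\phi\le f$ on $L$ and*

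$$\phi(x^\tau)=f(x^\tau)\quad\text{for all }\tau.$$

*Proof.* We have $x_i^\tau\ge a$ exactly when $v_{i,a}>\tau$, which gives the integral formula. The constraints $s_{ij,a}\ge0$ imply $x^\tau\ge w^{i,x^\tau_i}$ for every $i$. Thus $x^\tau$ is the join of these points and belongs to $L$.

Let $P$ be the set of distinct points $w^{i,a}$ with $a\ge1$, and let $P(x)=\{w\in P:w\le x\}$. On $L$ we have $[x\ge w^{i,a}]=[x_i\ge a]$. Therefore $x\mapsto P(x)$ is injective and turns meets and joins into intersections and unions. Also, $v_{i,a}$ is the measure of $\{\tau:x^\tau\ge w^{i,a}\}$, so it is a nonincreasing function of the point $w^{i,a}$.

List $P$ as $w^1,w^2,\dots$ by decreasing value of $v$, breaking ties by increasing coordinate sum. Smaller points then precede larger ones. Put $c^0=0$ and $c^k=w^1\vee\dots\vee w^k$, so that $P(c^k)=\{w^1,\dots,w^k\}$. Every $x^\tau$ is one of the $c^k$. Define

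$$\phi(x)=f(0)+\sum_k\big(f(c^k)-f(c^{k-1})\big)[x\ge w^k].\tag{3.5}$$

This is an affine function of $\mathbf 1_x$ that agrees with $f$ at each $c^k$.

If $w^k\not\le x$, then $x\wedge c^k=x\wedge c^{k-1}$. If $w^k\le x$, then (1.1) applied to $x\wedge c^k$ and $c^{k-1}$ gives

$$f(c^k)-f(c^{k-1})\le f(x\wedge c^k)-f(x\wedge c^{k-1}).$$

Summing over $k$ proves $\phi(x)\le f(x)$. ∎

In particular, $\mathcal C$ is the convex hull of the subgraphs. The affine minorant $\phi$ is a discrete counterpart of the flux of a calibrating field [3, 21].

**3.2. Duality.** We use the following result.

**Theorem 3.3** ([8, Theorem 1.1]). *In a network with $M$ arcs and integer demands, capacities, and costs of absolute value at most $W$, where $W\ge2$, an exact minimum-cost flow can be computed deterministically in time $M^{1+o(1)}\log^2W$.*

As usual, the flow can be taken to be integral. The linear programming duals of flow problems are the *tension problems*

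$$\min_v\ \sum_p b_pv_p+\sum_k c_k\,(v_{p_k}-v_{q_k}-d_k)_+,\qquad c_k\in[0,\infty],\tag{3.6}$$

where $c_k=\infty$ expresses a constraint. Prescribed values are handled by a reference node, and rational data by scaling.

If (3.6) has a finite optimum, Theorem 3.3 gives both optimal multipliers and an optimal $v$. Indeed, infinite capacities can be replaced by $\sum|b_p|+\sum_{c_k<\infty}c_k$, which bounds every basic flow. An optimal $v$ consists of shortest path distances from an added root in the residual network. To find them, solve a second flow problem that sends one unit from the root to each node. Its support reaches every node and contains only arcs that are tight for the distances, so a graph search recovers them.

Now let $G$ be affine and nonnegative on $\mathcal C$. Minimizing $G$ over $\mathcal C$ is a tension problem, and its multipliers give

$$G=\sum_{i,a}\theta_{i,a}\,\mu_{i,a}+\sum_{i,j,a}\theta_{ij,a}\,s_{ij,a}\quad\text{on }\mathcal C,\qquad\theta\ge0.\tag{3.7}$$

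Here the constant $\min_{\mathcal C}G\ge0$ has been absorbed using $\sum_a\mu_{1,a}=1$. If the coefficients of $G$ are multiples of $1/D$, so are the multipliers.

## 4. The algorithm

We shrink a lattice containing all minimizers, halving the oscillation of $f$ on it in each phase. A phase needs only approximate minimization, with an error measured relative to this oscillation.

The difficulty is that a bound on $f$ does not bound the minorants (3.5). For example, $f(x)=[x_1=x_2]$ is submodular on $\{x\in I^2:x_1\le x_2\}$. The chain $(0,0),(0,1),(1,1),\dots$ yields $\phi(x)=1+x_1-x_2$, which equals $1-K$ at $(0,K)$. Standard estimates for first-order methods therefore lose powers of $K$. We remove this loss first.

**4.1. Truncated calibrations.** Let $L$ be normalized and of size $S$. For each ordered pair $(i,j)$ we group the constraints $s_{ij,a}$ into blocks by scanning $a=1,\dots,K_i$. At the current value of $a$, put

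$$z=z^{i,a-1},\qquad\bar a=\ell_{ij}(z_j).$$

If $s_{ij,a}(x)=1$ for some $x\in L$, then $x\le z$ by (3.4), and hence

$$a\le\ell_{ij}(x_j)\le\bar a.\tag{4.1}$$

If $\bar a<a$, then $s_{ij,a}$ vanishes on $\mathcal C$, and we pass to $a+1$. This always happens for $i=j$. Otherwise we create the *block* $B=\{a,\dots,\bar a\}$ of the pair $(i,j)$ and continue at $\bar a+1$. We attach to this block

$$z^B=z,\qquad\sigma_B=s_{ij,a},\qquad\chi_B=\sigma_B+\sum_{a\le a'<\bar a}\mu_{i,a'}.$$

For $c\in B$, telescoping gives

$$s_{ij,c}=\sigma_B+\sum_{a\le a'<c}\mu_{i,a'}-\sum_{w_j^{i,a}\le b<w_j^{i,c}}\mu_{j,b}.\tag{4.2}$$

Together with (3.4), this shows that

$$s_{ij,c}\le\chi_B\ \text{ on }\mathcal C,\qquad s_{ij,c}(z^B)=1\qquad(c\in B).\tag{4.3}$$

Since $w_j^{i,a}$ is nondecreasing in $a$, different blocks of one pair involve disjoint sets of functions $\mu$, both in (4.2) and in $\chi_B$.

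By (4.1), if $\sigma_B(x)=1$, then $\sigma_{B'}(x)=0$ for every later block $B'$ of the same pair. Thus the $\sigma_B$ of one pair sum to at most $1$ on $\mathcal C$. Let $\sigma(v)\in[0,1]^M$ be the list of all $\mu_{i,a}(v)$ and all $\sigma_B(v)$. We obtain

$$M\le nS,\qquad\|\sigma(v)\|_1\le n^2,\qquad\sum_B\chi_B(v)\le2n^2\qquad(v\in\mathcal C),\tag{4.4}$$

where the sum runs over the blocks of all pairs.

**Lemma 4.1.** *Let $f:L\to[0,1]$ be submodular, let $0<\delta\le1/2$, and let $v\in\mathcal C$. With at most $S$ evaluations and one tension problem with $O(nS)$ arcs, we can find $\hat x\in L$ and $\lambda\in\mathbb R^M$ such that $\|\lambda\|_\infty\le\Lambda:=4n^3/\delta^2$ and*

$$\langle\lambda,\sigma(x)-\sigma(v)\rangle\ge f(\hat x)-f(x)-3\delta\qquad\text{for all }x\in L.\tag{4.5}$$

*Proof.* By (4.4), the point

$$\bar v=\sum_B\frac{\chi_B(v)}{2n^2}\,\mathbf 1_{z^B}+\Big(1-\sum_B\frac{\chi_B(v)}{2n^2}\Big)\mathbf 1_0$$

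belongs to $\mathcal C$. Apply Lemma 3.2 at $(1-\delta)v+\delta\bar v$, and let $\hat x$ be the best point evaluated. The function $G=1-\phi$ is nonnegative on $\mathcal C$, and

$$(1-\delta)G(v)+\delta G(\bar v)\le1-f(\hat x)\le1.$$

Consequently,

$$G(v)\le1-f(\hat x)+2\delta,\qquad G(\bar v)\le1/\delta.\tag{4.6}$$

Decompose $G$ as in (3.7), omitting the constraints that belong to no block. For a block $B$ of the pair $(i,j)$, let $\Theta_B=\sum_{c\in B}\theta_{ij,c}$. By (4.3), $G(z^B)\ge\Theta_B$. Call $B$ *heavy* if $\Theta_B>A:=2n^2/\delta^2$, and *light* otherwise. Then

$$\sum_{B\text{ heavy}}\chi_B(v)\le\frac1A\sum_B\chi_B(v)\,G(z^B)\le\frac{2n^2}{A}G(\bar v)\le\delta.\tag{4.7}$$

Define the truncation

$$\tilde G=\sum_{i,a}\min\{\theta_{i,a},1\}\,\mu_{i,a}+\sum_{B\text{ light}}\ \sum_{c\in B}\theta_{ij,c}\,s_{ij,c}+\sum_{B\text{ heavy}}\chi_B.$$

From (4.6) and (4.7),

$$\tilde G(v)\le G(v)+\delta\le1-f(\hat x)+3\delta.$$

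At $x\in L$, every $\mu_{i,a}$ and $s_{ij,c}$ is $0$ or $1$. If some $\mu_{i,a}$ with $\theta_{i,a}>1$ equals $1$, then $\tilde G(x)\ge1$. By (4.3), the same holds if some $s_{ij,c}$ in a heavy block equals $1$. In all other cases $\tilde G(x)\ge G(x)$. Hence

$$\tilde G(x)\ge\min\{1,G(x)\}\ge1-f(x).$$

Substitute (4.2) to write $\tilde G=\langle\lambda,\sigma\rangle$. The last two estimates give (4.5). Each block contributes coefficients of absolute value at most $A$. A given $\mu_{i,a}$ occurs in at most one block of each of the $2(n-1)$ pairs involving $i$ and another index. Therefore $\|\lambda\|_\infty\le1+2(n-1)A\le\Lambda$. ∎

The remaining work in this construction consists of sorting and $O(n^2S)$ operations with cumulative sums.

**4.2. Approximate minimization.** Neither $\Lambda$ nor the bound on $\|\sigma\|_1$ depends on $K$. An entropic method in the coordinates $\sigma$ therefore needs a number of iterations that is only logarithmic in $K$.

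**Proposition 4.2.** *Let $f:L\to[0,1]\cap D^{-1}\mathbb Z$ be submodular on a normalized lattice of size $S$, and let $D$ and $1/\delta$ be integers greater than $1$. A point with $f\le\min f+6\delta$ can be found with $S\operatorname{poly}(n,1/\delta,\log S)$ evaluations, in time $S^{1+o(1)}\operatorname{poly}(n,1/\delta,\log D)$.*

*Proof.* Let $R(v)=\sum_{k=1}^M\sigma_k(v)\log\sigma_k(v)$. This function vanishes at every $\mathbf 1_x$. Since $-s\log s\le s\log M+1/M$, we have $-R\le n^2\log M+1$ on $\mathcal C$. Along a segment on which $\sigma$ has derivative $\xi$, the second derivative of $R$ is

$$\sum_k\xi_k^2/\sigma_k\ge\|\xi\|_1^2/n^2.\tag{4.8}$$

Put $\eta=\delta/(n\Lambda)^2$ and $T=\lceil(n^2\log M+1)/(\eta\delta)\rceil$, and write

$$\Phi_t(v)=\eta\sum_{t'<t}\langle\lambda^{t'},\sigma(v)\rangle-R(v),\qquad\Phi_t^*=\max_{\mathcal C}\Phi_t.$$

For $t=1,\dots,T$, choose $v^t\in\mathcal C$ with $\Phi_t(v^t)\ge\Phi_t^*-\eta\delta$, and obtain $\hat x^t$ and $\lambda^t$ from Lemma 4.1 at $v^t$.

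Fix $v\in\mathcal C$ and let $\rho=\|\sigma(v)-\sigma(v^t)\|_1$. Evaluating $\Phi_t$ at the midpoint of $v$ and $v^t$ and using (4.8) gives

$$\Phi_t(v)\le\Phi_t^*+\eta\delta-\rho^2/(4n^2).$$

Since $\eta\Lambda\rho-\rho^2/(4n^2)\le(\eta\Lambda n)^2=\eta\delta$, it follows that

$$\Phi^*_{t+1}\le\Phi_t^*+\eta\langle\lambda^t,\sigma(v^t)\rangle+2\eta\delta.$$

Sum over $t$ and evaluate $\Phi_{T+1}$ at a minimizer $x^*$ of $f$. This yields

$$\frac1T\sum_t\langle\lambda^t,\sigma(x^*)-\sigma(v^t)\rangle\le3\delta.$$

By (4.5), the best $\hat x^t$ has error at most $6\delta$.

It remains to compute $v^t$. Let $\beta=\eta\delta/(8n^2)$, which is the reciprocal of an integer. Let $s_0$ be the largest power of $1/2$ not exceeding $\eta\delta/(4M)$. Divide each dyadic interval between $s_0$ and $1$ into $1/\beta$ equal pieces. Across each piece, $\log s$ increases by an amount between $\beta/2$ and $\beta$.

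Assign to each piece a slope in $(\beta/8)\mathbb Z$ within $\beta/4$ of the value of $1+\log s$ at its left endpoint. Use the first slope also on $[0,s_0]$. The slopes are nondecreasing. Integrating from $0$ gives a convex piecewise linear function that differs from $s\log s$ by at most $2\beta s+s_0$.

Using this function in $R$ changes $\Phi_t$ by at most $2\beta n^2+Ms_0\le\eta\delta/2$. An exact maximizer of the modified objective is thus an admissible $v^t$. Each $\sigma_k$ is a difference of two entries of $v$, so this is a tension problem with $O(nS\beta^{-1}\log(1/s_0))$ arcs. Its data, and a common denominator that does not depend on $t$, are bounded by a polynomial in $S$, $D$, and $1/\delta$. Section 3.2 gives the time bound. ∎

**4.3. Searching all labels at once.** A new table has $n^2(K+1)$ entries, and we cannot afford a full minimization for each. The monotone bisection of [24, 1] shares the work among the entries. We need a version that tolerates errors. Put $\kappa=\lceil\log_2(2K+2)\rceil$.

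**Lemma 4.3.** *Let $f$ be submodular on a lattice $L\subset I^n$, and suppose that a routine minimizes $f$ on intervals of $L$ with error at most $\varepsilon\ge0$. Fix $i,j$ and an increasing chain of points $(a_k,b_k)\in I^2$, and let*

$$L_k=\{x\in L:x_i\ge a_k,\ x_j\le b_k\}.$$

*Then $f$ can be minimized on every nonempty $L_k$ with error at most $\kappa\varepsilon$, using intervals of total size $O(nK\kappa)$.*

*Proof.* Discard the empty sets using the table. At most $2K+1$ sets remain, and $L_k=L[w^{i,a_k},z^{j,b_k}]$.

We recurse on a range of indices together with an interval $L[p,q]$, starting with all indices and $L$. For the middle index $k$, apply the routine to the interval $L_k\cap L[p,q]$ and call the result $y$. Continue with the smaller indices on $L[p,y]$ and with the larger ones on $L[y,q]$.

If $k'<k$ and $x\in L_{k'}\cap L[p,q]$, then $x\wedge y\in L_{k'}\cap L[p,y]$ and $x\vee y\in L_k\cap L[p,q]$. Hence

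$$f(x\wedge y)\le f(x)+f(y)-f(x\vee y)\le f(x)+\varepsilon.$$

The case $k'>k$ is symmetric. Each restriction therefore keeps the remaining problems feasible and raises their optimal values by at most $\varepsilon$. There are at most $\kappa$ levels, which gives the error bound. On each level the lengths $\|q-p\|_1$ sum to at most $nK$, and there are at most $2K+1$ calls in all. This gives the size bound. ∎

**4.4. Exact minimization.** We can now prove the main result.

**Theorem 4.4.** *Let $L\subset I^n$ be a lattice given by its table, for instance $L=I^n$, and let $f:L\to\mathbb Z\cap[-U,U]$ be submodular. A deterministic algorithm computes a minimizer, and the table of the lattice of all minimizers, with*

$$K\operatorname{poly}(n,\log(KU))\ \text{ evaluations, in time }\ K^{1+o(1)}\operatorname{poly}(n,\log U).$$

*Proof.* Let $f^*=\min_Lf$. We maintain a lattice $L'\subset L$ that contains all minimizers and on which $f\le f^*+\Delta$. Initially $L'=L$, and $\Delta$ is the least power of two with $\Delta\ge2U$. We show how to halve $\Delta$ when $\Delta\ge1$.

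Put $\omega=\Delta/(4n^2)$. For any $x^0\in L'$, the function $(f-f(x^0)+\Delta)/(2\Delta)$ maps $L'$ into $[0,1]$. Proposition 4.2 with $\delta=1/(48n^2\kappa)$ therefore minimizes $f$ on intervals of $L'$ with error $\omega/\kappa$. Lemma 4.3 then has error $\omega$.

First find $y^0\in L'$ with $f(y^0)\le f^*+\omega$. Call a point $y\in L'$ *good* if $f(y)\le f(y^0)+\omega$. Good points satisfy $f\le f^*+2\omega$, and every point of $L'$ with $f\le f^*+\omega$ is good.

We build a set $Y$ of good points, starting from $\{y^0\}$. Let $\ell$ denote the table of the current $Y$. For each pair $(i,j)$ and for $k=\kappa-1,\dots,0$, apply Lemma 4.3 on $L'$ to the chain

$$(\ell_{ij}(b)+2^k,\ b),\qquad b\in I,$$

omitting the points outside $I^2$. Add all good points returned to $Y$, and update $\ell$.

We claim that after step $k$ every minimizer $x$ satisfies

$$x_i<\ell_{ij}(x_j)+2^k.\tag{4.9}$$

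Before the first step this holds with $k=\kappa$. Assume that it holds with $k+1$ before step $k$. If it already holds with $k$, there is nothing to prove, because the table only increases. Otherwise $x$ is feasible for the problem with $b=x_j$. The point returned for that problem has value at most $f^*+\omega$ and is good. It raises $\ell_{ij}(x_j)$ by at least $2^k$, which proves (4.9).

After all pairs have been processed, every minimizer satisfies $x_i\le\ell_{ij}(x_j)$ for all $i,j$. By Lemma 3.1 it lies in $\langle Y\rangle$, whose table is $\ell$. Applying (3.2) to $f-f^*$ shows that

$$f-f^*\le2n^2\omega=\Delta/2\quad\text{on }\langle Y\rangle.$$

We replace $L'$ by $\langle Y\rangle$.

After $O(\log U)$ phases we have $\Delta<1$, and by integrality $L'$ is exactly the set of minimizers. Its largest element is read from the table. Each phase applies Proposition 4.2 to intervals of total size $O(n^3K\kappa^2)$. The bounds follow. ∎

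*Remark 4.5.* Our estimates give $n^{25}K$ evaluations up to logarithms. If only evaluations are counted, Proposition 4.2 has a simpler substitute. Maintain a probability distribution on $L$, initially uniform. Apply Lemma 3.2 at its mean subgraph, multiply the distribution by $2-\phi$, and normalize. Until a point with error at most $\delta$ is found, the mass of a minimizer grows by a factor of at least $1+\delta/2$ per step. Thus $O(n\log K/\delta)$ steps suffice, and the algorithm uses $O(n^6K\log^4K\log U)$ evaluations, although it may take exponential time.

*Remark 4.6.* For $n\ge2$ and $U=n^2K$, computing all minimizers requires $\Omega(n^2K/\log(nK))$ evaluations. Consider

$$f(x)=\sum_{i\le n/2<j}\big(x_i-\pi_{ij}(x_j)\big)_+,$$

with nondecreasing maps $\pi_{ij}:I\to I$ satisfying $\pi_{ij}(K)=K$. This function is submodular, and its zero set determines all the $\pi_{ij}$. There are $2^{\Omega(n^2K)}$ choices, while each evaluation reveals $O(\log(nK))$ bits.

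## 5. Sums of local terms

Applied directly to (1.2), Theorem 4.4 would cost a high power of the number of pixels. We apply it to the individual terms instead, and couple them by maximum flows.

**5.1. Sparse minorants.** A *cut function* is a nonnegative combination of terms $[x_i\ge a][x_j<b]$, where $0\le a\le K$, $1\le b\le K+1$, and $i=j$ is allowed. Every nonnegative function of one coordinate is a cut function with $K+1$ terms. If $A,B:I\to\mathbb Z$ are nondecreasing, then

$$(A(x_i)-B(x_j))_+=\sum_{s\in\mathbb Z}[A(x_i)>s]\,[B(x_j)\le s]\tag{5.1}$$

is also a cut function. Both thresholds are monotone in $s$, so there are at most $2K+1$ distinct nonzero terms. They are found by merging the values of $A$ and $B$.

**Lemma 5.1.** *Let $h:I^n\to\mathbb Z\cap[0,U']$ be submodular, with $n\le r$ and $U'\ge2$. For an integer $J\ge0$, put $\Gamma=2^J$ and $\alpha=r^2(J+1)$. There is a cut function $\tilde h$ with $O(\alpha K)$ terms and integer weights at most $\Gamma$ such that*

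$$\tilde h\le h,\qquad\min\{h,\Gamma\}\le2\alpha\tilde h+4\alpha^2.\tag{5.2}$$

*It can be computed with $K\operatorname{poly}(\alpha,\log(KU'))$ evaluations, in time $K^{1+o(1)}\operatorname{poly}(\alpha,\log U')$.*

*Proof.* Put

$$W_{ij}(a,b)=\min\{h(x):x_i\ge a,\ x_j\le b\}.$$

By the definition and (3.2),

$$W_{ij}(x_i,x_j)\le h(x)\le\sum_{i',j'}W_{i'j'}(x_{i'},x_{j'}).\tag{5.3}$$

Theorem 4.4 and Lemma 4.3, with $\varepsilon=0$, evaluate $W_{ij}$ exactly along any chain within the stated bounds. In particular, we can compute all $W_{ii}(a,a)$.

Fix $i\ne j$ and write $W=W_{ij}$. It is nondecreasing in $a$ and nonincreasing in $b$. It is also submodular, as follows by taking the meet and join of minimizing points.

For $0\le k\le J$, let $t(b)$ be the number of $a\in I$ with $W(a,b)<2^k$. Then $t$ is nondecreasing, and $W(a,b)\ge2^k$ exactly when $a\ge t(b)$. We find the binary digits of all $t(b)$ together. If $t'(b)=2^{l+1}\lfloor t(b)/2^{l+1}\rfloor$ is known, the next digit is determined by $W(t'(b)+2^l-1,b)$. It is zero if the first argument exceeds $K$. These arguments form a chain, so $O(\log K)$ chain evaluations determine $t$.

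Extend the chain $\{(t(b),b):t(b)\le K\}$ to a maximal chain of $I^2$, and evaluate $W$ along it. Lemma 3.2, applied at the mean subgraph of this chain, gives an integer-valued minorant $A(a)-B(b)\le W(a,b)$ with equality on the chain. Its increments are increments of $W$, so $A$ and $B$ are nondecreasing. Whenever $W(a,b)\ge2^k$, we therefore have

$$A(a)-B(b)\ge A(t(b))-B(b)\ge2^k.\tag{5.4}$$

Let $Z(x)$ be the sum of all $W_{ii}(x_i,x_i)$ and all the functions $(A(x_i)-B(x_j))_+$ obtained in this way. There are at most $\alpha$ summands, each between $0$ and $h$. By (5.3) and (5.4), $\min\{h,\Gamma\}\le2Z$.

Replace the summands by $\lfloor W_{ii}/\alpha\rfloor$ and $(\lfloor A/\alpha\rfloor-\lceil B/\alpha\rceil)_+$. By (5.1), their sum $\tilde h$ is a cut function with $O(\alpha K)$ terms, and

$$Z/\alpha-2\alpha\le\tilde h\le Z/\alpha\le h.$$

This proves (5.2). Lowering all weights above $\Gamma$ to $\Gamma$ preserves both inequalities. ∎

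**5.2. Building a global calibration.** We call a function *separable* if it is a sum of functions of one coordinate.

**Theorem 5.2.** *A deterministic algorithm solves (1.2) exactly with $mK\operatorname{poly}(r,\log(mKU))$ evaluations of individual terms, in time $(mK)^{1+o(1)}\operatorname{poly}(r,\log U)$.*

*Proof.* Let $J$ be the least nonnegative integer with $2^J>16m^2Ur^4(J+1)^2$, so that $J=O(\log(mrU))$. Put

$$\Gamma=2^J,\qquad\alpha=r^2(J+1),\qquad D=8m\alpha^2.$$

We maintain nonnegative integer-valued functions $h_e$, each differing from $Df_e$ by a stored separable function, such that $\sum_eh_e-DE$ is constant. They are submodular. Initially $h_e=D(f_e+U)$, and the gap $\Delta=\min_u\sum_eh_e(u)$ is at most $2mUD<\Gamma$.

Compute the minorants $\tilde h_e$ of Lemma 5.1. Form a network with nodes $(i,a)$, identifying all $(i,0)$ with the source and all $(i,K+1)$ with the sink. A term $c[u_i\ge a][u_j<b]$ of $\tilde h_e$ gives an arc $(i,a)\to(j,b)$ of capacity $c$, which we assign to $e$. For $1\le a<K$, add a backward arc $(i,a+1)\to(i,a)$ of capacity $\Gamma$, assigned to some $e$ with $i\in\mathcal V_e$.

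The cut defined by a subgraph $\mathbf 1_u$ has capacity $\sum_e\tilde h_e(u)$. The maximum flow value $\nu$ is thus at most $\Delta<\Gamma$. A minimum cut contains no backward arc, so it is the subgraph of a labeling $\hat u$. Summing (5.2) gives

$$\Delta\le\min\Big\{\sum_eh_e(\hat u),\Gamma\Big\}\le2\alpha\nu+4m\alpha^2.\tag{5.5}$$

If $\nu<2m\alpha$, then (5.5) implies $\sum_eh_e(\hat u)<D$. Since $\sum_eh_e\ge0$, we obtain $E(\hat u)<\min E+1$. Thus $\hat u$ is a minimizer, and we stop.

Otherwise (5.5) gives $\Delta\le4\alpha\nu$. Let $y$ be an integral maximum flow, and define

$$\psi_e(u)=\sum_{p\to q\text{ assigned to }e}y_{pq}\big((\mathbf 1_u)_p-(\mathbf 1_u)_q\big).$$

This function is separable and depends only on $u|_{\mathcal V_e}$. Backward arcs contribute nonpositive terms, so the capacity constraints give $\psi_e\le\tilde h_e\le h_e$. Flow conservation gives $\sum_e\psi_e\equiv\nu$. Replacing $h_e$ by $h_e-\psi_e$ preserves the invariants and reduces the gap to at most $(1-1/(4\alpha))\Delta$.

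Since $\nu\le\Delta$, the algorithm stops after $O(\alpha J)$ rounds. Each network has $O(m\alpha K)$ arcs of capacity at most $\Gamma$. Hence all $h_e$ remain bounded by a polynomial in $m,K,r,U$. Lemma 5.1 and Theorem 3.3 give the stated bounds. ∎

The exponent of $mK$ cannot be improved. Take $m$ unary terms on distinct sites, each equal to $-1$ at one unknown label and to $0$ elsewhere. Finding these labels requires $mK$ evaluations in the worst case.

## 6. Applications to continuous problems

In this section we assume that function values can be obtained to any prescribed precision. The algorithms request only logarithmically many bits.

**6.1. Continuous labels.** Up to a polynomial in $n$, a submodular function of $n$ variables is almost as easy to minimize as a function of one variable.

**Corollary 6.1.** *Let $f:[0,1]^n\to[-1,1]$ be submodular, let $\Lambda\ge1$, and let $0<\varepsilon\le1/2$. A point with $f\le\min f+\varepsilon$ can be computed deterministically in time*

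- *$(\Lambda/\varepsilon)^{1+o(1)}\operatorname{poly}(n)$, if $f$ is $\Lambda$-Lipschitz in the maximum norm;*
- *$(\Lambda/\varepsilon)^{1/2+o(1)}\operatorname{poly}(n)$, if $\nabla f$ is $\Lambda$-Lipschitz in the Euclidean norm.*

*Both exponents are optimal already for $n=1$.*

*Proof.* Take $K=\lceil\Lambda/\varepsilon\rceil$ or $K=\lceil(n\Lambda/\varepsilon)^{1/2}\rceil$, respectively. Rounding a minimizer to the grid $I^n/K$ costs at most $\varepsilon/2$. In the second case the linear term vanishes, because only interior coordinates move.

Let $\eta=\varepsilon/(8n^2K^2)$, and let $\tilde f(x)$ be a fixed integer within $1$ of $f(x/K)/\eta$. The function

$$\tilde f(x)-4\sum_{i<j}x_ix_j$$

has nonpositive mixed second differences and is therefore submodular on $I^n$. After multiplication by $\eta$, it differs from $f(x/K)$ by at most $\varepsilon/4$. Apply Theorem 4.4.

For $n=1$ every function is submodular. A well of depth $2\varepsilon$ can be hidden in any unsampled interval of length $C\varepsilon/\Lambda$, respectively $C(\varepsilon/\Lambda)^{1/2}$. This gives the classical lower bounds [20]. ∎

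**6.2. Quadratic regularization.** Let $\Omega=(0,1)^d$, and consider

$$F(u)=\int_\Omega\tfrac12|\nabla u|^2+g(x,u)\,dx,\qquad u\in H^1(\Omega;[0,1]),\tag{6.1}$$

where $g:[0,1]^{d+1}\to[-\Lambda,\Lambda]$ is $\Lambda$-Lipschitz. We use multilinear elements of width about $\sqrt\varepsilon$. The data term then couples all $2^d$ vertices of an element. As in the discrete maximum principle [10], the negative couplings of the regularizer dominate it.

**Theorem 6.2.** *Fix $d\ge1$ and $\Lambda>0$, and let $\varepsilon>0$ be sufficiently small. A deterministic algorithm computes $u$ with $F(u)\le\min F+\varepsilon$ in time $\varepsilon^{-(d+1)}\log^{O(1)}(1/\varepsilon)$. Every deterministic algorithm with this guarantee that accesses $g$ through point values needs $\Omega(\varepsilon^{-(d+1)})$ of them in the worst case.*

*Proof.* All constants may depend on $d$ and $\Lambda$. Extend $g(x,\cdot)$ by constants outside $[0,1]$.

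*Discretization.* Divide $\Omega$ into cubes $Q$ of side $H=1/N$. We use continuous functions that are multilinear on each $Q$ and have nodal values in $H^2\mathbb Z\cap[0,1]$. Thus $m=N^d$, $K=N^2$, and $r=2^d$.

Let $\xi$ range over the centers of the finer grid of width $H^2$. Put $\rho=C_0H^2$, with a fixed integer $C_0\ge4^d(2\Lambda+4)$. Choose $g_{\xi,k}\in H^2\mathbb Z$ within $H^2$ of $g(\xi,k\rho)$. With the centered cubic B-spline $\mathsf B$, set

$$\tilde g(\xi,t)=\sum_kg_{\xi,k}\,\mathsf B(t/\rho-k).$$

Then $|\tilde g-g|\le CH^2$. The derivative $\partial_t^2\tilde g$ interpolates the second difference quotients of the coefficients linearly, so $|\partial_t^2\tilde g|\le(2\Lambda+4)/\rho$.

Let $\operatorname{Var}_Q(u)$ be the variance of the $2^d$ vertex values under the uniform distribution. Define $E=\sum_Qf_Q$, where

$$f_Q(u)=2H^{d-2}\operatorname{Var}_Q(u)+H^{2d}\sum_{\xi\in Q}\tilde g(\xi,u(\xi)).$$

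With respect to two distinct vertex values, the mixed derivative of the first term is $-4^{1-d}H^{d-2}$. That of the second is at most $H^{d-2}(2\Lambda+4)/C_0$. Hence $f_Q$ is submodular.

Its values have a common denominator $N^{O(1)}$, and each evaluation costs $O(N^d)$ operations. Theorem 5.2 therefore finds a minimizer $\hat u$ of $E$ in time

$$N^{2d+2}\log^{O(1)}N+N^{d+2+o(1)}=N^{2d+2}\log^{O(1)}N.\tag{6.2}$$

*Consistency.* In local coordinates $y\in[0,1]^d$ on $Q$, write $u=\sum_{X\subset\{1,\dots,d\}}c_X\prod_{i\in X}(2y_i-1)$. Then

$$\operatorname{Var}_Q(u)=\sum_{X\ne\emptyset}c_X^2,\qquad\frac12\int_Q|\nabla u|^2=2H^{d-2}\sum_X|X|\,3^{1-|X|}c_X^2.$$

The weights $|X|3^{1-|X|}$ are at most $1$ and equal $1$ for singletons. For every affine function $\pi$ we conclude that

$$0\le2H^{d-2}\operatorname{Var}_Q(u)-\frac12\int_Q|\nabla u|^2\le2H^{d-2}\|u-\pi\|_{L^\infty(Q)}^2.\tag{6.3}$$

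The Lipschitz bound on $g$ and the equivalence of norms on multilinear functions give

$$\Big|H^{2d}\sum_\xi\tilde g(\xi,u(\xi))-\int_\Omega g(x,u)\Big|\le CH^2(1+\|\nabla u\|_2).\tag{6.4}$$

Comparison with $u=0$ bounds $\|\nabla\hat u\|_2$. Thus $F(\hat u)\le E(\hat u)+CH^2$.

*Approximation.* Let $u^*$ minimize (6.1); it exists by the direct method. By truncation it also minimizes $F$ over all of $H^1(\Omega)$. Variations in the directions $\pm\varphi$ yield

$$\Big|\int_\Omega\nabla u^*\cdot\nabla\varphi\Big|\le\Lambda\|\varphi\|_1\qquad(\varphi\in H^1(\Omega)).\tag{6.5}$$

So $u^*$ solves a homogeneous Neumann problem with bounded right-hand side. Even reflection and the Calderón–Zygmund estimate [13] give $\|u^*\|_{W^{2,p}}\le C$ for $p=2d$.

Put $\omega_Q=1+(H^{-d}\int_Q|D^2u^*|^p)^{1/p}$. By Jensen's inequality, $\sum_QH^d\omega_Q^2\le C$. The Poincaré and Sobolev inequalities provide affine functions $\pi_Q$ with

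$$\|u^*-\pi_Q\|_{L^\infty(Q)}+H\|\nabla(u^*-\pi_Q)\|_{L^\infty(Q)}\le CH^2\omega_Q.$$

Let $w$ interpolate the nodal values of $u^*$, rounded to multiples of $H^2$. Since $w-\pi_Q$ is multilinear, it satisfies the same estimate. Therefore (6.5) gives

$$F(w)-F(u^*)\le\tfrac12\|\nabla(w-u^*)\|_2^2+2\Lambda\|w-u^*\|_1\le CH^2,$$

while (6.3) and (6.4) give $E(w)\le F(w)+CH^2$. As $E(\hat u)\le E(w)$, we obtain $F(\hat u)\le F(u^*)+CH^2$. Choosing $N$ of order $\varepsilon^{-1/2}$ in (6.2) proves the upper bound.

*Lower bound.* Let $P=\lfloor c/\varepsilon\rfloor$ for a small constant $c>0$. Suppose that on the input $g=0$ an algorithm makes fewer than $P^{d+1}/8$ queries and returns $u$. Then $\|\nabla u\|_2^2\le2\varepsilon$. If $\bar u$ is the mean of $u$, Poincaré's inequality shows that $\{|u-\bar u|\ge1/4\}$ has measure at most $C\varepsilon$.

Divide $[0,1]^{d+1}$ into cubes of side $1/P$. At least $P/4$ horizontal layers lie at distance at least $1/4$ from the level $\bar u$. In one of them, at least half of the cubes have no query in their interior. In each of these cubes, set $g$ equal to $-\Lambda$ times the distance to the boundary of the cube. Set $g=0$ elsewhere.

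This data term is admissible and gives the same answers, so the algorithm returns the same $u$. Now $F(u)\ge-C\varepsilon/P$. The constant function at the middle of the layer has energy at most $-c_1/P$, where $c_1>0$ depends only on $d$ and $\Lambda$. For $c<c_1/2$ and small $\varepsilon$, the difference exceeds $\varepsilon$, a contradiction. ∎

## 7. Conclusion

For integer-valued submodular energies, the label dimension introduced by functional lifting costs a factor $K^{1+o(1)}$, and this is compatible with a polynomial dependence on the order of the terms. The proof uses coordinates adapted to a shrinking lattice of near-minimizers, in which calibrations can be truncated independently of $K$. For quadratic regularization with Lipschitz data, global minimization costs no more than the necessary sampling of the data term, up to logarithms.

Two questions remain open here. With polynomially bounded values, the number of evaluations needed to find all minimizers lies between $n^2K$ and $n^6K$ up to logarithms, and we have not determined the exponent of $n$. We also have not extended Theorem 6.2 to total variation or to other convex regularizers.
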